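# The Exact Regret of Deep Hierarchies in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Large action sets often come with a tree, and hierarchical Thompson sampling (HierTS) explores them using a Gaussian prior on that tree. Its known regret bound grows with the square root of the number of actions $K$ and has no matching lower bound. We characterize the Bayes regret of HierTS, and that of the Bayes-optimal policy, in every Gaussian hierarchy. Both characterizations hold up to a small error per round and a rescaling of the horizon that is polynomial in the height and polylogarithmic in $K$. For the balanced tree with equal variances, we obtain both regrets in closed form, as functionals of a Brownian excursion. There HierTS is asymptotically no better than random play for $\exp(\Theta(\sqrt{\log K}))$ rounds, and then learns along an explicit curve. A best-first policy learns in polylogarithmically many rounds and attains the optimal regret, including its leading constant.

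## 1 Introduction

In a *Bayesian bandit*, an agent chooses among $K$ actions for $n$ rounds and sees a noisy reward after each choice. The mean rewards are drawn from a known prior. The agent is judged by its *Bayes regret*, the expected shortfall relative to the best action. When $K$ is much larger than $n$, as in a product catalog, most actions are never tried, and success depends on correlations in the prior.

Hong et al. (2022a) model these correlations by a *deep hierarchy*. The actions are leaves of a tree, and each node parameter is a Gaussian perturbation of its parent's. They give an exact implementation of Thompson sampling, HierTS, and bound its regret by $\tilde O(\sqrt{nK})$. This bound is informative only when $n$ is nearly as large as $K$. It leaves open how much a hierarchy helps before that point, and whether HierTS collects the full benefit.

We answer both questions by comparison with an idealized *search*, which reads about $n$ node parameters exactly, from the top down. The optimal policy earns the value of the *best action* that a search can find. HierTS earns the value of the *deepest ancestor of the optimal action* that a search can find. These can be far apart, because a good action may be easy to find while the path to the best one is hidden.

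The paper has three main results. Theorems 5 and 6 establish these two descriptions for arbitrary trees, variances, and noise levels. Theorem 8 evaluates them in Problem 1 of Hong et al. (2022a), the $b$-ary tree of height $h$ with unit variances. With $\beta=\sqrt{2\log b}$ and $n=\exp(s\beta\sqrt h)$, the regrets per round are asymptotically
$$
\text{HierTS: }\ \beta h\cdot 4s^2\sum_{k\ge1}k\,e^{-2k^2s^2},\qquad\quad
\text{optimal: }\ \frac1\beta\log\frac1{\mathbb P(\max \mathbf e\le s)},
$$
where $\mathbf e$ is a standard Brownian excursion. For $\log h\ll\log n\ll\sqrt h$, HierTS is suboptimal by the factor $(2/\pi^2+o(1))\log^2 n$.

## 2 Setting

The tree has root $o$, height $h\ge1$, and $K$ leaves, which are the actions. Every internal node has at least two children, so there are at most $2K$ nodes. Node $i$ has depth $|i|$, parent $\mathsf{pa}(i)$, and children $\mathsf{ch}(i)$. We write $i\preceq j$ if $i$ is $j$ or an ancestor of $j$.

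The parameters and rewards are
$$
\theta_i=\theta_{\mathsf{pa}(i)}+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma_{0,i}^2),\qquad Y_t\sim\mathcal N(\theta_{A_t},\sigma^2),
$$
where $A_t$ is the action in round $t$. The increments $\xi_i$ are independent, all variances are positive and known, and $\theta_{\mathsf{pa}(o)}=0$ without loss of generality. Let $\sigma_{\max}^2$ be the largest prior variance of an action. Let $A_*$ be the optimal action and $M=\theta_{A_*}$.

The Bayes regret is $\mathbb E\sum_{t\le n}(M-\theta_{A_t})$. Its infimum over all policies is $\mathcal{BR}_*(n)$. HierTS draws $A_t$ from $p_t(a)=\mathbb P(A_*=a\mid H_t)$, where $H_t$ is the history before round $t$. Its regret is $\mathcal{BR}_{\rm TS}(n)$.

A *search* first reveals $\theta_o$. It then repeatedly reveals the parameter of a child of a revealed node, choosing adaptively and possibly using independent randomness. We identify it with its set $\mathcal S$ of revealed nodes and call $|\mathcal S|$ its size. We often use the following property.

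**(P)** Whether $j\in\mathcal S$ is determined by the search's randomness and the parameters outside the subtree of $j$.

A policy run for $n$ rounds induces a search of size at most $1+nh$, which reveals the paths to the chosen actions and simulates the noise.

Let $v_{\mathcal S}(a)$ be the deepest revealed node on the path to $a$. Our benchmark for HierTS is
$$
\rho_{\rm TS}(m)=\inf_{|\mathcal S|\le m}\mathbb E\big[M-\theta_{v_{\mathcal S}(A_*)}\big].
$$

## 3 Algorithm

This section defines the benchmark for the optimal policy and a policy that attains it. The difficulty is that internal nodes are latent, so a bandit policy cannot run a search directly.

### 3.1 Cutoff Recursion

Fix a budget $m\ge2$. We compute the maximum from the leaves up, and cap every gain that has probability below $1/m$. Set $Z_a=0$ at the leaves and
$$
Z_i=\max_{j\in\mathsf{ch}(i)}\min\{\xi_j+Z_j,\ q_j\},\qquad\text{where }\ \mathbb P(\xi_j+Z_j>q_j)=1/m. \tag{1}
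$$
A non-root node $j$ is *lucky* if $\xi_j+Z_j>q_j$. Let $V=\theta_o+Z_o$, so that $V\le M$. The benchmark is
$$
\rho_*(m)=\mathbb E[M-V].
$$
The quantiles $q_j$ depend only on the prior. They require one scalar convolution per node, or per level in a homogeneous tree, and we treat them as known.

### 3.2 Best-First Search with Latent Nodes

Set $r_a=0$ at the leaves and $r_i^{-1}=\sum_{j\in\mathsf{ch}(i)}(\sigma_{0,j}^2+r_j)^{-1}$ elsewhere. Let $\lambda_i=r_i/(r_i+\sigma_{0,i}^2)$. A *descent* moves from a node $i$ to its child $j$ with probability $r_i/(\sigma_{0,j}^2+r_j)$, until it reaches an action. Let $\bar\theta_i$ be the average of $\theta_a$ over descents from $i$.

The posterior of Hong et al. (2022a, Section 4.1), with exactly observed actions, is
$$
\theta_i\mid\theta_{\mathsf{pa}(i)},(\theta_a)_a\ \sim\ \mathcal N\big(\lambda_i\theta_{\mathsf{pa}(i)}+(1-\lambda_i)\bar\theta_i,\ \lambda_i\sigma_{0,i}^2\big). \tag{2}
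$$
Sampling (2) from the top down gives a copy $\theta'$ of the hierarchy, with the same law and the same action parameters. Since $\bar\theta_i$ can be estimated from rewards, the agent can search this copy. For bookkeeping, each action gets one artificial child, its *stop item*, with $q=0$.

**Algorithm 1 (HierBFS).** The inputs are $m,k,\delta,\delta'$.

1. Open the root and put its children in the frontier.
2. Remove the frontier item $j$ with the highest priority $\hat\theta_{\mathsf{pa}(j)}+q_j+3\delta|j|$.
3. If $j$ is a stop item, commit to action $\mathsf{pa}(j)$ for all remaining rounds. Otherwise open $j$, add its children to the frontier, and return to step 2.

To *open* $i$, take $k$ actions chosen by independent descents from $i$, and let $\bar Y_i$ be their average reward. With $\hat\theta_{\mathsf{pa}(o)}=0$, set
$$
\hat\theta_i=\lambda_i\hat\theta_{\mathsf{pa}(i)}+(1-\lambda_i)\bar Y_i+\sqrt{\lambda_i}\,\sigma_{0,i}\,g_i+\ell_i .
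$$
Here $g_i$ is standard normal and $\ell_i$ is Laplace with scale $\delta'$, both drawn independently. The Laplace noise prevents estimation errors from steering the search away from lucky nodes.

## 4 Analysis

We state the lemmas first, then the general bounds, and finally the closed forms. The proofs are in the appendices. For $\varepsilon\in(0,1/2]$ and $m\ge2$, let
$$
\kappa=(h/\varepsilon)\,(1+\sigma/\sigma_{\max})\log(Km).
$$
In Sections 4.1 and 4.2, $C$ is a universal constant that may change from line to line.

### 4.1 Key Steps in the Analysis

An *experiment* $\mathcal F$ is a bounded sequence of adaptively chosen observations of node parameters, each exact or with independent Gaussian noise. Histories and searches are experiments. Let $\mu_{\mathcal F}$ be the posterior mean and
$$
\mathcal R(\mathcal F)=\mathbb E[M-\mu_{\mathcal F}(A_*)].
$$

**Lemma 1.** *The expected regret of HierTS in round $t$ is $\mathcal R(H_t)$. For a search, $\mathcal R(\mathcal S)=\mathbb E[M-\theta_{v_{\mathcal S}(A_*)}]$. Continuing an experiment cannot increase $\mathcal R$.*

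Let $\Sigma_t$ be the posterior covariance in round $t$. We measure the correlation among the plausible optimal actions by
$$
\gamma_t=\sum_{a,a'}p_t(a)\,p_t(a')\,\Sigma_t(a,a')^2 .
$$
HierTS makes this quantity small.

**Lemma 2.** *If $\sigma_{\max}=1$, then HierTS satisfies $\sum_{t\le n}\mathbb E\gamma_t\le1+\sigma^2$.*

The next lemma is the main step. Once $\gamma_t$ is well below $1/m$, even $m$ exact and adaptive readings of latent nodes barely help HierTS.

**Lemma 3.** *If $\sigma_{\max}=1$, then for every round $t$ and every search of size at most $m$,*
$$
\mathcal R(H_t)-\mathcal R(H_t,\mathcal S)\le\varepsilon/2+\kappa^C(m\,\mathbb E\gamma_t)^{1/4}.
$$

The last lemma shows that $V$ is the value that a budget of about $m$ can buy.

**Lemma 4.**

*(a) A search reveals an action with $\theta_a>V$ with probability at most $(\mathbb E|\mathcal S|-1)/m$.*

*(b) Run steps 1–3 of Algorithm 1 with any estimates such that $|\hat\theta_i-\theta_i|\le\delta$ for all $i$. Then at most $h$ lucky nodes are opened, and the committed action has $\theta_a\ge V-5h\delta$.*

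*(c) Some search with $\mathbb E|\mathcal S|\le1+hm$ always reveals an action with $\theta_a\ge V$.*

### 4.2 Regret Bounds

**Theorem 5 (HierTS).** *In every Gaussian hierarchy and for every $n$,*
$$
\mathcal{BR}_{\rm TS}(n)/n\ \ge\ \rho_{\rm TS}(nh).
$$
*If $n\ge m\kappa^C$, then*
$$
\mathcal{BR}_{\rm TS}(n)/n\ \le\ \rho_{\rm TS}(m)+\varepsilon\sigma_{\max}.
$$

**Theorem 6 (Optimal regret).** *In every Gaussian hierarchy, if $n\le\varepsilon^2m/h$, then*
$$
\mathcal{BR}_*(n)/n\ \ge\ (1-\varepsilon^2)\rho_*(m)-2\varepsilon\sigma_{\max}.
$$
*If $n\ge m\kappa^C$, then HierBFS, with the inputs in Appendix A.6, has regret at most $n(\rho_*(m)+\varepsilon\sigma_{\max})$.*

Neither theorem loses a constant factor in the regret. The losses are a small error per round and a rescaling of the horizon, so leading constants survive.

The benchmark $\rho_{\rm TS}$ also has an explicit approximation. Call a non-root node $j$ *surprising* if $\max_{a\succeq j}\theta_a-\theta_{\mathsf{pa}(j)}$ exceeds its upper $(1/m)$-quantile $\bar q_j$. Let $v_m$ be the parent of the first surprising node on the path to $A_*$, or $A_*$ if there is none.

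**Lemma 7.** *If $1\le m_-\le m/\log(2K)$ and $m_+\ge3mh^2\log(2K)$, then*
$$
\rho_{\rm TS}(m_+)-C\sigma_{\max}\sqrt{\log2h}\ \le\ \mathbb E[M-\theta_{v_m}]\ \le\ \rho_{\rm TS}(m_-)+C\sigma_{\max}\sqrt{\log 2h}.
$$

This explains the difference between the two policies. The recursion (1) gives up only the excess of an improbable gain. HierTS gives up everything below the first improbable gain on the optimal path.

### 4.3 Exact Regret in a Deep Hierarchy

Consider the complete $b$-ary tree with $\sigma_{0,i}=1$ and $K=b^h$. Let $\beta=\sqrt{2\log b}$. A uniformly random action has regret $(1+o(1))\beta h$. Define $\Psi(0)=1$ and, for $s>0$,
$$
\Psi(s)=4s^2\sum_{k\ge1}k\,e^{-2k^2s^2},\qquad F(s)=\frac{\sqrt2\,\pi^{5/2}}{s^3}\sum_{k\ge1}k^2e^{-\pi^2k^2/(2s^2)}.
$$
The function $\Psi$ decreases from $1$ to $0$, and $F(s)=\mathbb P(\max\mathbf e\le s)$ (Chung, 1976).

**Theorem 8.** *Fix $b\ge2$ and $\sigma>0$. Let $h\to\infty$ and $s_h=\log n/(\beta\sqrt h)\to s\in[0,\infty)$. Then*
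$$
\mathcal{BR}_{\rm TS}(n)=(\Psi(s)+o(1))\,\beta hn.
$$
*If also $\log n/\log h\to\infty$, then*
$$
\mathcal{BR}_*(n)=(1+o(1))\,\frac n\beta\log\frac1{F(s_h)},
$$
*and HierBFS attains this regret.*

**Short horizons.** For $\log h\ll\log n\ll\sqrt h$,
$$
\mathcal{BR}_{\rm TS}(n)\sim\beta hn,\qquad \mathcal{BR}_*(n)\sim\frac{\pi^2}{2}\,\frac{\beta hn}{\log^2n}.
$$
Their ratio $(2/\pi^2)\log^2n$ does not depend on $b$ or $\sigma$. By a diagonal argument, HierBFS has regret $O(h/\log^2h)$ per round already when $n$ is a sufficiently large fixed power of $h$.

**The learning window.** For $\log n\asymp\sqrt h$, the optimal regret per round is a constant. HierTS is learning, but still loses a constant fraction of $\beta h$, so it is suboptimal by a factor $\Theta(\log K)$. Its regret per round is non-increasing by Lemma 1, and hence is $o(h)$ once $\log n\gg\sqrt h$.

Thus HierTS needs $\exp(\Theta(\sqrt{\log K}))$ rounds. This is smaller than every power of $K$, and larger than every power of the time that HierBFS needs.

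## 5 Related Work

The model, HierTS, and its posterior are due to Hong et al. (2022a). Hong et al. (2022b) point out the lack of matching lower bounds in hierarchical bandits. Sharp Bayes regret results exist for a fixed prior as $n\to\infty$ (Lai, 1987; Atsidakou et al., 2023) and for high-dimensional Gaussian bandits (Singhvi et al., 2026). Sellke and Valiant (2026) show that Thompson sampling is 2-competitive in the number of mistakes for independent arms. Russo and Van Roy (2022) explain that it can over-explore when the optimal action is hard to identify. Theorems 5 and 6 quantify this effect in every hierarchy. Lemma 2 is a variance analogue of the argument of Russo and Van Roy (2016).

Recursion (1) is a quantile version of the capped values in Pandora's box and branching search (Weitzman, 1979; Keller and Oldale, 2003; Kleinberg et al., 2016; Zhang, 2026). In those models an opened node is observed directly. The Laplace smoothing is borrowed from differential privacy (Dwork et al., 2006).

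The closest work to Theorem 8 studies search in a branching random walk with exact node queries (Karp and Pearl, 1983; Aldous, 1992; Pemantle, 2009). Our use of (P) for lower bounds follows Pemantle. The correction $\pi^2/(2\log^2n)$ and the idea of a cutoff go back to Brunet and Derrida (1997). Rigorous versions appear in Bérard and Gouéré (2010) and Gantert et al. (2011). Legrand and Maillard (2024) obtain this correction for beam search of width $\exp(o(h^{1/3}))$, and suggest that beam search is nearly optimal. Ho and Maillard (2022) use the Brownian excursion to prove an $e^{c\sqrt h}$ lower bound for sampling at low temperature. Our second moment calculation uses a straight barrier, as in Roberts (2013). These works treat neither noisy leaf feedback nor Thompson sampling, and we have not seen the formulas of Theorem 8 for $s>0$ elsewhere.

## 6 Conclusions

We reduced the regret of HierTS and of the optimal policy to two different search problems, and solved both for the balanced tree with equal variances. In that tree, the hierarchy reduces the learning time to polylogarithmic in $K$, and HierTS obtains only part of this gain.

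The results have limits. The exponent of $\kappa$ is large and not optimized. Because of the additive error, the bounds do not resolve very long horizons, where the regret per round is tiny. Contextual rewards and non-Gaussian hierarchies remain open.

## A Regret Bound Proofs

We rescale so that $\sigma_{\max}=1$. Let $L=C_0\sqrt{\log(Km/\varepsilon)}$, where $C_0$ is a large universal constant. The largest absolute value of $N$ standard normal variables, dependent or not, has $L^2$ norm at most $2\sqrt{\log 2N}$.

### A.1 Proof of Lemma 1

Given $H_t$, the action $A_t$ is independent of $\theta$ and has the law of $A_*$. Hence $\mathbb E\theta_{A_t}=\mathbb E\mu_{H_t}(A_t)=\mathbb E\mu_{H_t}(A_*)$. After a search, the unrevealed increments retain their prior law, so $\mu_{\mathcal S}(a)=\theta_{v_{\mathcal S}(a)}$.

For monotonicity, it suffices to add one observation. Condition on the past and on the choice of that observation. The vector of action parameters is then $\mu+Gz+W$. Here $\mu$ and $z$ are fixed, $G$ is standard normal, $\mu+Gz$ is the new posterior mean, and $W$ is independent of $G$.

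The decrease in $\mathcal R$ is $\mathbb E[Gz_{A_*}]$. For fixed $W$, the number $z_{A_*}$ is a subgradient of the convex function $G\mapsto\max_a(\mu_a+Gz_a+W_a)$. It is therefore non-decreasing in $G$, and $\mathbb E[Gz_{A_*}]\ge0$. ∎

### A.2 Proof of Lemma 2

For every action $a$, the Gaussian update gives
$$
\Sigma_t(a,a)-\Sigma_{t+1}(a,a)=\frac{\Sigma_t(a,A_t)^2}{\Sigma_t(A_t,A_t)+\sigma^2}\ge\frac{\Sigma_t(a,A_t)^2}{1+\sigma^2}.
$$
Set $a=A_*$ and sum over $t$. The left side telescopes to at most $1$. Since $A_*$ and $A_t$ are i.i.d. given $H_t$, we have $\mathbb E\,\Sigma_t(A_*,A_t)^2=\mathbb E\gamma_t$. ∎

### A.3 Proof of Lemma 3

Condition on $H_t$ and drop the index $t$. Let $\mu_j$ and $s_j\le1$ be the posterior mean and standard deviation of $\theta_j$, and let $\phi_j=\theta_j-\mu_j$. By the posterior factorization of Hong et al. (2022a, Section 4.1),
$$
\phi_o=\zeta_o,\qquad \phi_j=c_j\phi_{\mathsf{pa}(j)}+\zeta_j,
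$$
where $c_j\in(0,1]$ and the $\zeta_j$ are independent, centered, non-degenerate Gaussians.

For $j\preceq a$, let $e_j(a)=s_j\prod_{j\prec i\preceq a}c_i$, and let $e_{\mathsf{pa}(o)}(a)=0$. Then $e_j(a)^2$ is the variance of $\phi_a$ explained by $(\zeta_i)_{i\preceq j}$. So $e_j(a)$ increases along the path, up to $s_a$. If $w$ is the lowest common ancestor of $a$ and $a'$, and $j\preceq w$, then
$$
\Sigma(a,a')=e_w(a)e_w(a'),\qquad \frac{e_j(a')}{e_j(a)}=\frac{e_w(a')}{e_w(a)}. \tag{3}
$$

Let $\alpha=\varepsilon/(6L)$, $\eta=\alpha^2/(8L^2)$, and $\Lambda=\max_j|\phi_j|/s_j$. For large $C_0$, we have $\|\Lambda\|_2\le L$, and the event $E_0=\{\Lambda\le L\}$ fails with probability $\iota\le\alpha^4/m$. Define three sets of actions:
$$
\begin{aligned}
D_j&=\{a\succeq j: e_{\mathsf{pa}(j)}(a)<\eta\},\\
G_j&=\{a\in D_j: e_j(a)\ge\eta,\ s_a\ge\alpha\},\\
N_j&=\{a\succeq j:e_j(a)\ge\eta\alpha^2/2\}.
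\end{aligned}
$$
The sets $G_j$ partition the actions with $s_a\ge\alpha$.

**Step 1: the search helps only if it reaches the group of $A_*$.** Let $E$ be the event that $A_*\in G_j$ for some $j\in\mathcal S$. The search changes the posterior mean of $a$ by $e_v(a)\phi_v/s_v$, where $v=v_{\mathcal S}(a)$. Outside $E$, we have $e_v(a)\le\alpha$ for $a=A_*$. The expected change at $A_*$ is therefore at most
$$
\alpha L+L\sqrt{\mathbb P(E)}. \tag{4}
$$

**Step 2: an event inside the subtree.** Choose $y$ with $\mathbb P(M<y)=\alpha^2$. For $a\succeq j$, let
$$
\theta_a^j=\theta_a-e_{\mathsf{pa}(j)}(a)\,\phi_{\mathsf{pa}(j)}/s_{\mathsf{pa}(j)},
$$
with $\theta_a^o=\theta_a$. This variable depends only on $(\zeta_i)_{i\succeq j}$. On $E_0$, we have $|\theta_a^j-\theta_a|\le L\eta$ for $a\in D_j$. Define
$$
B_j=\Big\{\max_{a\in G_j}\theta^j_a\ge\max\Big(y,\ \max_{a\in D_j}\theta^j_a\Big)-2L\eta\Big\},
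$$
and let $B_j$ be empty if $G_j$ is. If $E_0$ holds, $M\ge y$, and $A_*\in G_j$, then $B_j$ holds. By (P), $B_j$ is independent of $\{j\in\mathcal S\}$. Hence
$$
\mathbb P(E)\le\alpha^2+\iota+\mathbb E\sum_{j\in\mathcal S}\mathbb P(B_j). \tag{5}
$$

**Step 3: if $B_j$ is likely, then HierTS often plays in $N_j$.** Let $O_j$ be the event that all actions outside the subtree of $j$ have parameters below $y$. It is independent of $B_j$ and has probability at least $\alpha^2$. So $\Omega_j=B_j\cap O_j\cap E_0$ has probability at least $\alpha^2\mathbb P(B_j)-\iota$.

Let $a=a(\theta)$ maximize $\theta_a$ over $G_j$, and let $\mathbf 1_a$ be the corresponding unit vector. Define
$$
T\theta=\theta+L^{-1}\Sigma\mathbf 1_{a(\theta)}.
$$
We claim that for $\theta\in\Omega_j$, every optimal action $a'$ of $T\theta$ lies in $N_j$.

If $a'\succeq j$ and $a'\notin D_j$, then $e_j(a')\ge\eta$ and the claim holds. In the other cases, the definition of $\Omega_j$ gives $\theta_{a'}\le\theta_a+4L\eta$. Optimality of $a'$ after the shift then gives
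$$
\Sigma(a,a')\ge s_a^2-4L^2\eta\ge\alpha^2/2 .
$$
An action outside the subtree of $j$ has covariance below $\eta$ with $a$, by (3). Therefore $a'\succeq j$, and (3) yields
$$
e_j(a')=e_j(a)\,\Sigma(a,a')/e_w(a)^2\ge\eta\alpha^2/2 .
$$
This proves the claim.

The map $T$ is injective. Indeed, suppose that $T\theta=T\tilde\theta$, and let $d=\mathbf 1_{a(\theta)}-\mathbf 1_{a(\tilde\theta)}$. Then $0\le d^\top(\theta-\tilde\theta)=-d^\top\Sigma d/L$, so $d=0$ and $\theta=\tilde\theta$.

Moreover, $T$ is piecewise a translation. On $E_0$, it multiplies the Gaussian density by $\exp(-\phi_a/L-s_a^2/(2L^2))\ge e^{-3/2}>1/5$. Hence $p(N_j)\ge\mathbb P(\Omega_j)/5$, and
$$
\mathbb P(B_j)\le(5p(N_j)+\iota)/\alpha^2. \tag{6}
$$

**Step 4: summation.** Any two actions in $N_j$ have covariance at least $(\eta\alpha^2/2)^2$. Each pair lies in at most $h+1$ of these sets. Therefore
$$
\sum_jp(N_j)^2\le(h+1)\,\gamma\,(\eta\alpha^2/2)^{-4}.
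$$
By (5), (6), and the Cauchy–Schwarz inequality over the at most $m$ nodes in $\mathcal S$,
$$
\mathbb P(E)\le3\alpha^2+1280\,L^4\alpha^{-10}\sqrt{m(h+1)\gamma}.
$$
So (4) is at most $\varepsilon/2+\kappa^C(m\gamma)^{1/4}$. Averaging over $H_t$ with Jensen's inequality finishes the proof. ∎

### A.4 Proof of Lemma 4

By (P), the expected number of lucky nodes in a search is exactly $(\mathbb E|\mathcal S|-1)/m$. If $j$ is not lucky, then $\theta_{\mathsf{pa}(j)}+Z_{\mathsf{pa}(j)}\ge\theta_j+Z_j$. So an action with no lucky node on its path has $\theta_a\le V$. This proves (a).

For (b), let $I_j=\theta_{\mathsf{pa}(j)}+q_j$, also for stop items. Unrolling (1) shows that $\theta_i+Z_i$ is the maximum, over paths from $i$ to a stop item, of the smallest $I_j$ strictly below $i$ on the path.

The frontier always contains an item of the maximizing path from the root, and this item has $I_j\ge V$. Comparing its priority with that of the selected stop item gives $\theta_a\ge V-(3h+2)\delta\ge V-5h\delta$.

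Now suppose that a lucky node $j$ is opened, so $\theta_j+Z_j>I_j$. From then on, the frontier contains some $j'\succ j$ with $I_{j'}>I_j$. Its priority exceeds $I_j+2\delta+3\delta|j|$, and hence the priority of $j$. The latter was at least that of every frontier item outside the subtree of $j$. So the algorithm never leaves this subtree, and all opened lucky nodes lie on one path. This proves (b).

With exact values and $\delta=0$, the algorithm is a search with at most $h$ lucky nodes. The first sentence of this proof then gives (c). ∎

### A.5 Proof of Theorem 5

Continue $H_t$ by revealing the root and the paths to all chosen actions. The result is the transcript of a search of size at most $1+(t-1)h\le nh$. Lemma 1 gives $\mathcal R(H_t)\ge\rho_{\rm TS}(nh)$.

Conversely, fix a search of size at most $m$. The joint experiment $(H_t,\mathcal S)$ can be performed with the search first, so $\mathcal R(H_t,\mathcal S)\le\mathcal R(\mathcal S)$. Average Lemma 3 over $t$, and apply Jensen's inequality and Lemma 2:
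$$
\mathcal{BR}_{\rm TS}(n)/n\le\mathcal R(\mathcal S)+\varepsilon/2+\kappa^{C}\big(m(1+\sigma^2)/n\big)^{1/4}.
$$
The last term is at most $\varepsilon/2$ when $n/m$ is a large enough power of $\kappa$. Take the infimum over $\mathcal S$. ∎

### A.6 Proof of Theorem 6

**Lower bound.** By Lemma 4(a), any policy takes only actions with $\theta_a\le V$, except on an event $E$ of probability at most $\varepsilon^2$. Both $M$ and $V$ are $1$-Lipschitz in the standardized increments. The Gaussian Poincaré inequality gives $\operatorname{var}(M-V)\le4$. So the regret per round is at least
$$
\mathbb E[(M-V)\mathbf 1_{E^c}]\ge(1-\varepsilon^2)\rho_*(m)-2\varepsilon .
$$

**Upper bound.** Set
$$
\delta=\frac{\varepsilon}{10h},\quad\delta'=\frac{\delta}{4hL^2},\quad k=\big\lceil(\sigma^2+L^2)(hL/\delta')^2\big\rceil,\quad\omega=\Big(\frac{\varepsilon}{12L}\Big)^2 .
$$
Draw $\bar Y_i,g_i,\ell_i$ in advance for all nodes. Define $\theta'$ from (2) using the $g_i$. In the rest of this proof, luck and $V$ refer to $\theta'$. We have
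$$
\hat\theta_i-\theta'_i=\lambda_i(\hat\theta_{\mathsf{pa}(i)}-\theta'_{\mathsf{pa}(i)})+\epsilon_i,\qquad\epsilon_i=(1-\lambda_i)(\bar Y_i-\bar\theta_i)+\ell_i .
$$
Given $\theta'$, the $\epsilon_i$ are independent, and the law of $\epsilon_i$ depends only on the actions below $i$.

Let $E_1$ be the event that $|\bar Y_i-\bar\theta_i|\le\delta'/h$ and $|\ell_i|\le L^2\delta'$ for all $i$. On $E_1$, all estimates are within $\delta$ of $\theta'$. When $\max_a|\theta_a|\le L$, each reward from a descent is sub-Gaussian with variance proxy $\sigma^2+L^2$. A union bound gives
$$
\mathbb P(E_1^c)\le8Ke^{-L^2/2}\le\min\{\omega,1/(2K)\}.
$$

Consider an *ideal run*, which has no time limit and clips the first term of each $\epsilon_i$ to $[-\delta'/h,\delta'/h]$. It agrees with HierBFS on $E_1$. In the ideal run, the conditional density of $\epsilon_i$ is always within a factor $e^{\pm1/h}$ of the Laplace density.

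Whether $j$ is opened depends only on $\theta'_i$ and $\epsilon_i$ outside its subtree. Among these errors, only those at the at most $h$ proper ancestors of $j$ have laws that depend on that subtree. So changing the increments in the subtree changes $\mathbb P(j\text{ opened}\mid\theta')$ by a factor of at most $e^2$. Therefore
$$
\mathbb P(j\text{ opened and lucky})\ge\mathbb P(j\text{ opened})/(e^2m).
$$
By Lemma 4(b), the left sides sum to at most $h+2K\,\mathbb P(E_1^c)\le h+1$. So the ideal run opens at most $16mh$ nodes in expectation.

By Markov's inequality, with probability at least $1-2\omega$, the event $E_1$ holds and HierBFS commits within $16mhk/\omega$ rounds. This is at most $\omega n$ when $n\ge m\kappa^C$. The committed action then has regret at most $M-V+\varepsilon/2$. The largest gap between two actions has $L^2$ norm at most $2L$. Since $\theta'$ has the law of $\theta$, the regret per round is at most
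$$
\rho_*(m)+\varepsilon/2+2L(\omega+\sqrt{2\omega})\le\rho_*(m)+\varepsilon .\qquad∎
$$

### A.7 Proof of Lemma 7

Let $D=\max_{w\preceq u\preceq A_*}(\theta_w-\theta_u)$. Fix $w\prec u$. The event $\{A_*\succeq u\}$ is increasing in the increments between $w$ and $u$, while $\{\theta_w-\theta_u>z\}$ is decreasing in them. Apply Harris's inequality given the other increments. The intersection then has probability at most $\mathbb P(A_*\succeq u)e^{-z^2/2}$. Summing over pairs gives $\mathbb P(D>z)\le h^2e^{-z^2/2}$, so $\mathbb ED\le C\sqrt{\log2h}$.

By (P), a search of size at most $m_-$ reveals a surprising node with probability at most $1/\log(2K)$. Otherwise $v_{\mathcal S}(A_*)\preceq v_m$.

Conversely, consider the following search. At each depth, the candidates are the children of revealed nodes. It reveals the $\lceil m\log(h\log2K)\rceil$ candidates with the largest index $\theta_{\mathsf{pa}(j)}+\bar q_j$, or all of them if there are fewer. Its size is at most $m_+$.

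Except with probability $1/\log(2K)$, every depth with a skipped candidate contains a revealed surprising node. Then $M$ exceeds the index of every skipped candidate, so a skipped ancestor of $A_*$ is surprising. Hence $v_m\preceq v_{\mathcal S}(A_*)$.

In both cases, the parameter of the shallower node exceeds that of the deeper node by at most $D$. The exceptional events contribute $O(1)$ by the Cauchy–Schwarz inequality. ∎

## B Proof of Theorem 8

Constants $c,C$ may now depend on $b$. "With high probability" means with probability tending to one.

### B.1 Preliminaries

Let $X_u=\beta|u|-(\theta_u-\theta_o)$, $X_*=\min_aX_a$, and $d_h=\frac3{2\beta}\log h$. Write $u_k$ for the ancestor of $u$ at depth $k$. A Gaussian change of measure gives
$$
\mathbb E\sum_{|u|=k}e^{-\beta X_u}f(X_{u_1},\dots,X_{u_k})=\mathbb Ef(S_1,\dots,S_k), \tag{7}
$$
where $S$ is a standard Gaussian random walk. Thus $\beta X$ is a branching random walk in the boundary case. The *rescaled path* of an action $a$ is $(X_{a_{\lfloor th\rfloor}}/\sqrt h)_{t\in[0,1]}$. We use three published facts.

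- **(F1)** The sequence $X_*-d_h$ is tight, and $\mathbb P(X_*\le d_h-z)\le C(1+z_+)e^{-\beta z}$ for all $z$ (Addario-Berry and Reed, 2009; Aïdékon, 2013).
- **(F2)** The rescaled path of $A_*$ converges in law to $\mathbf e$ (Chen, 2015).
- **(F3)** For $\lambda>1$, the probability measure on rescaled paths with weights proportional to $e^{-\lambda\beta X_a}$ converges in law to $\sum_i\Gamma_i^{-\lambda}\delta_{\mathbf e_i}/\sum_i\Gamma_i^{-\lambda}$. Here the $\Gamma_i$ are the arrival times of a unit Poisson process, and the $\mathbf e_i$ are independent standard excursions, independent of it (Chen, Madaule and Mallein, 2019, Theorem 1.1). Also, $h^3\sum_ae^{-2\beta X_a}$ is tight (Madaule, 2017).

Apply Theorems 5 and 6 with $\varepsilon=1/h$. Then $\kappa\le h^4$ for large $h$, the additive errors are $o(1)$, and the relevant budgets satisfy $\log m=\log n+O(\log h)$. Put
$$
x=\frac{\log m}{\beta},\qquad x'=x+\frac{4\log h}{\beta},\qquad T=\frac h{x^2}.
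$$
It suffices to prove that, when $x/\sqrt h\to s$,
$$
\frac{\rho_{\rm TS}(m)}{\beta h}\to\Psi(s),\qquad\text{and}\qquad\rho_*(m)\sim\frac1\beta\log\frac1{F(x/\sqrt h)}\ \text{ if also }\ \frac{x}{\log h}\to\infty. \tag{8}
$$
For $s=0$, the upper bound for HierTS needs no condition on $n$, because $\mathcal R(H_t)\le\mathbb EM\le\beta h$.

We record two consequences of (7). First, let $\mathcal S_r$ be the search that reveals the children of every node whose path stays at or below $r\sqrt h$. Then
$$
\mathbb E|\mathcal S_r|\le1+bh\,e^{\beta r\sqrt h}=o(m)\qquad\text{for }0<r<s. \tag{9}
$$
Second, (P) and Markov's inequality give, for every search with $\mathbb E|\mathcal S|\le2hm$,
$$
\mathbb P\big(\exists\,u\in\mathcal S,\ u'\succ u:\ X_u-X_{u'}>x'\big)\le\mathbb E|\mathcal S|\,h\,e^{-\beta x'}\le2/h^2. \tag{10}
$$

### B.2 Regret of HierTS

For an ancestor $v$ of $A_*$, we have $M-\theta_v=\beta(h-|v|)+X_v-X_*$. By (F2), and since $\max_u|X_u|/h$ is bounded in $L^2$, we have $\mathbb E\max_{v\preceq A_*}|X_v|=o(h)$. So only the depth of $v_{\mathcal S}(A_*)$ matters.

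Let $\tau^h_r$ be the first time that the rescaled path of $A_*$ exceeds $r$, capped at $1$. Define $\tau_r$ in the same way for $\mathbf e$. Almost surely, $\mathbf e$ has no local maximum at a given level $r>0$. So $\tau_r^h\to\tau_r$ in law, and $\mathbb E\tau_r$ is continuous in $r\ge0$.

For $0<r<s$, stop $\mathcal S_r$ at size $m$. By (9), it reaches depth $h\tau_r^h$ on the optimal path with high probability. For $r>s$, (10) and (F1) show that any search of size at most $m$ reaches depth at most $h\tau^h_r$ with high probability, uniformly over searches. Hence
$$
\rho_{\rm TS}(m)/(\beta h)\to\psi(s):=\mathbb E[1-\tau_s].
$$

It remains to compute $\psi(s)$ for $s>0$. Normalize Itô's measure on positive excursions so that those reaching $s$ have mass $1/s$. The duration then has density $(2\pi u^3)^{-1/2}$. An excursion that reaches $s$ is a three-dimensional Bessel process until that time, and afterwards a Brownian motion stopped at zero (Revuz and Yor, 1999, Chapter XII).

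With $z=\sqrt{2\lambda}$, the durations of these two parts have Laplace transforms $sz/\sinh(sz)$ and $e^{-sz}$. Weighting by the second duration replaces $e^{-sz}$ by $(s/z)e^{-sz}$. Brownian scaling gives
$$
\int_0^\infty e^{-\lambda u}\,\frac{u\,\psi(s/\sqrt u)}{\sqrt{2\pi u^3}}\,du=\frac{s\,e^{-sz}}{\sinh(sz)}=2s\sum_{k\ge1}e^{-2ksz}.
$$
The function $e^{-az}$ is the transform of $a(2\pi u^3)^{-1/2}e^{-a^2/(2u)}$. Inverting at $u=1$ gives $\psi=\Psi$. This proves the first part of (8).

### B.3 Optimal Regret: Upper Bound

From now on, $x/\log h\to\infty$. Let $U=\beta h-Z_o\ge X_*$, so that $\rho_*(m)=\mathbb E[U-X_*]$.

**Lemma 9.** *For $C\le w\le\sqrt h$, there is a search of expected size at most $Ch^2e^{\beta w}$ that, with probability at least $cw^2/h$, reveals an action with*
$$
X_a\le d_h+\frac{\pi^2h}{2\beta w^2}+C\Big(1+\frac h{w^4}\Big).
$$

*Proof.* Let $\chi=\pi^2/(2w^2)+3(\log w)/h$ and $\nu=\sqrt{\beta^2-2\chi}\in[\beta/2,\beta]$. The search interpolates each revealed edge by an independent Brownian bridge. Along a path, the position $1+X-(\beta-\nu)t$ at depth $t$ is then a Brownian motion with drift $\nu$.

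Call a node *alive* if this position stays in $(0,w)$ along its path. The search reveals the children of all alive nodes. Let $N$ count the alive actions with position in $[1,2]$. These actions satisfy the claimed bound, because $\beta-\nu=\chi/\beta+O(\chi^2)$.

Start from an alive node at position $z$. By Girsanov's theorem, the mean density at $z'$ of its alive descendants $k$ levels below is
$$
P_k(z,z')=e^{\chi k+\nu(z'-z)}\,\frac2w\sum_{j\ge1}e^{-j^2\pi^2k/(2w^2)}\sin\frac{j\pi z}w\sin\frac{j\pi z'}w .
$$
Let $g_k=\min(k,w^2)^{-3/2}$ and $f_k=w^{3k/h}g_k$. Using $|\sin t|\le t$, we get
$$
P_k(z,z')\le Czz'e^{\nu(z'-z)}f_k.
$$
Also $f_k\le C$ for $1\le k\le h$. For $k\ge w^2$ this is immediate. On $[1,w^2]$, the function $\log f_k$ is convex and bounded above at both endpoints. Integrating $P_k(1,\cdot)$ over $(0,w)$ and summing over $k$ gives the size bound.

For $k=h\ge w^2$, the inequality $|\sin jt|\le j\sin t$ on $[0,\pi]$ shows that the series is at least half its first term. Hence $c\le\mathbb EN\le C$.

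For the second moment, split pairs of actions by their lowest common ancestor:
$$
\mathbb EN^2\le C+C\sum_{k=1}^{h-1}f_kf_{h-k}^2\int_0^\infty z^3e^{-\nu z}\,dz .
$$
One of $k$ and $h-k$ is at least $w^2/2$, so $f_kf_{h-k}=w^3g_kg_{h-k}\le C(g_k+g_{h-k})$. Thus $\mathbb EN^2\le C(1+h/w^3)\le Ch/w^2$. Finally, $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. ∎

Take $w=\min\{x-4(\log h)/\beta,\ \sqrt h/2\}$ and $T_0=h/w^2$. Let $y_0$ be the bound in Lemma 9. For $1\le r\le r_0=\lceil4\log_bh\rceil$, apply that lemma and Lemma 4(a) in each subtree rooted at depth $r$. The search has expected size at most $Cm/h^2$. So the value $U_u$ of $U$ in the subtree of $u$ is at most $y_0$ with probability at least $c/T_0$, independently over these subtrees.

If no node of depth at most $r$ is lucky, then $U=\min_{|u|=r}(X_u+U_u)$. Moreover, $\mathbb P(\max_{|u|=r}X_u>3\beta r)\le b^{-3r}$. Therefore
$$
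\mathbb P(U>y_0+3\beta r)\le2b^r/m+b^{-3r}+\exp(-cb^r/T_0).
$$
At $r=r_0$, this is $O(h^{-12})$. Since $U$ is $\sqrt h$-Lipschitz in the increments, Gaussian concentration gives $\|(U-y_0)_+\|_4\le Ch$. So the tail beyond $r_0$ is negligible by the Cauchy–Schwarz inequality. Summing over $r$ gives
$$
\|(U-y_0)_+\|_2\le C\log(2T_0). \tag{11}
$$
If $s=0$, then $T_0\sim T\to\infty$. By (F1), $\mathbb EX_*\ge d_h-C$. Hence $\rho_*(m)\le(1+o(1))\pi^2T/(2\beta)$.

### B.4 Optimal Regret: Lower Bound for $s=0$

Call a path *regular* if it never falls more than $x'$ below its running maximum. By Lemma 4(c) and (10),
$$
\text{with high probability, some action with a regular path has }X_a\le U. \tag{12}
$$
This holds for every $s$.

Now let $s=0$. Fix $\vartheta\in(0,1)$ and a small $\epsilon>0$. Set
$$
y=\vartheta\pi^2T/(2\beta),\qquad \ell=\lceil\epsilon h\rceil,\qquad \bar y=d_h+y+x'.
$$
We bound the probability that an action with a regular path has $X_a\le d_h+y$. Such a path stays at or below $\bar y$. The maximal inequality for the martingale $\sum_{|u|=k}e^{-\beta X_u}$ shows that all paths stay above $-y$, except with probability $e^{-\beta y}\to0$.

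Condition on the tree down to depth $h-\ell$. By (F1), a node at this depth with $X_u\le\bar y$ has a descendant action with $X_a\le d_h+y$ with probability at most $C\epsilon^{-3/2}x\,e^{\beta(y-X_u)}$. By (7), it remains to bound
$$
C\epsilon^{-3/2}x\,e^{\beta y}\ \mathbb P\big((S_i)_{i\le h-\ell}\text{ is regular and stays in }[-y,\bar y]\big). \tag{13}
$$

Split the walk into blocks of $\lceil Bx^2\rceil$ steps, where $B$ is a large constant. There are $(1-\epsilon+o(1))T/B$ complete blocks. By the ballot estimate, the first block stays above $-y$ with probability at most $C(1+y)/x$.

The running maximum can rise by more than $\epsilon x$ in at most $\bar y/(\epsilon x)=o(T)$ blocks. There are $e^{o(T)}$ choices for these blocks. In every other block, a regular path has range at most $x'+\epsilon x\le(1+2\epsilon)x$.

The range of a Brownian motion on $[0,B]$ is at most $r$ with probability $\exp(-(1+o(1))\pi^2B/(2r^2))$ as $B\to\infty$ (Feller, 1951). By Donsker's theorem, for large $B$ and then large $h$, a block has range at most $(1+2\epsilon)x$ with probability at most $\exp(-\pi^2B/(2(1+3\epsilon)^2))$. The block increments are independent, so (13) is at most
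$$
C\epsilon^{-3/2}(1+y)\exp\Big(\frac{\pi^2T}2\Big[\vartheta-\frac{1-\epsilon}{(1+3\epsilon)^2}+o(1)\Big]\Big).
$$
This tends to zero when $\epsilon$ is small enough.

By (12), $U\ge d_h+y$ with high probability. Since $X_*-d_h$ is tight and $U\ge X_*$, we get $\rho_*(m)\ge(1-o(1))y$. Let $\vartheta\to1$. The series for $F$ gives $\log(1/F(r))\sim\pi^2/(2r^2)$ as $r\to0$. Together with Appendix B.3, this proves (8) for $s=0$.

### B.5 Optimal Regret for $s>0$

Here $T_0=O(1)$. By (11) and (F1), $U-X_*$ is bounded in $L^2$. It is therefore enough to find its limit law.

Let $X_*(r)$ be the minimum of $X_a$ over the actions whose rescaled path stays at or below $r$. For $0<r<s<r'$, with high probability,
$$
X_*(r')\le U\le X_*(r). \tag{14}
$$
The right inequality follows from (9) and Lemma 4(a). The left one follows from (12), because the path in (12) stays at or below $U+x'$, which is at most $r'\sqrt h$ with high probability.

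Fix $r>0$ and $\lambda>2$. Let $G=X_*(r)-X_*$, and let $Q$ be the mass that the measure in (F3) gives to paths bounded by $r$. Let $W=\sum_ae^{-2\beta(X_a-X_*)}$, which is tight by (F1) and (F3). Then $e^{-\lambda\beta G}/W\le Q\le We^{-(\lambda-2)\beta G}$, that is,
$$
\frac{-\log Q-\log W}{\lambda}\le\beta G\le\frac{-\log Q+\log W}{\lambda-2}.
$$
Since $\max\mathbf e$ has no atoms, (F3) shows that $Q$ converges in law to
$$
Q_\lambda=\sum_i\Gamma_i^{-\lambda}\mathbf 1\{\max\mathbf e_i\le r\}\Big/\sum_i\Gamma_i^{-\lambda}.
$$
Let $J(r)$ be the first index $i$ with $\max\mathbf e_i\le r$. As $\lambda\to\infty$, we have $-\lambda^{-1}\log Q_\lambda\to\log(\Gamma_{J(r)}/\Gamma_1)$ almost surely. Letting $h\to\infty$ and then $\lambda\to\infty$ shows that $\beta G$ converges in law to $\log(\Gamma_{J(r)}/\Gamma_1)$.

This law is continuous in $r$. So (14) implies that $\beta(U-X_*)$ converges in law to $\log(\Gamma_{J(s)}/\Gamma_1)$. By Poisson thinning, $\Gamma_{J(s)}$ is exponential with rate $F(s)$, while $\Gamma_1$ is exponential with rate $1$. Hence
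$$
\beta\rho_*(m)\to\mathbb E\log\Gamma_{J(s)}-\mathbb E\log\Gamma_1=\log\frac1{F(s)}.
$$
This establishes (8) for $s>0$, and Theorem 8 follows. ∎
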